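# Hedge Portfolios and Positive Weights beyond the Minimum-Variance Frontier

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When no minimum-variance portfolio holds every asset long, a theorem of Green supplies one costless, zero-mean hedge that can lower the variance of every positively weighted portfolio. We show that this theorem characterizes mean-variance analysis. Take any continuous, convex, strictly risk-averse criterion that depends only on the distribution of a bounded return. Either it is a function of mean and variance or, for every $n\ge4$, there is a nonempty open set of $n$-asset markets in which every positively weighted portfolio can be improved, but improving them all requires $n-2$ independent hedges, the largest possible number. For every nonquadratic concave utility function, and for semivariance, mean absolute deviation, and expected shortfall, it is also NP-hard to decide whether the frontier of a finite-state market contains a positively weighted portfolio.

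---

A FRONTIER WITH NO positively weighted portfolio cannot contain the market portfolio, whatever the positive supplies of the assets. In that event each positively weighted portfolio can be improved by a trade that changes neither its cost nor its mean. One would expect different portfolios to need different trades. Green [6, Theorem 2] showed that, when risk is variance, multiples of a single trade serve for all of them.

His conclusion can be stated for any measure of risk, and we determine how far it extends. Among continuous, convex, strictly risk-averse criteria that depend only on the distribution of a bounded return, it holds exactly for the functions of mean and variance. For every other criterion it fails as badly as it can. The costless, zero-mean trades in $n$ assets form a space of dimension $n-2$, and there are markets in which no proper subspace suffices (Theorem 1). These markets have finitely many states and no arbitrage, and the failure survives small perturbations of returns.

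One might still hope for a dual condition of some other form. For expected utility and the usual downside risk measures, Theorem 2 shows that the existence of a positively weighted frontier portfolio is NP-hard to decide, except in the quadratic case. Unless NP = coNP, therefore, its absence does not always have a short, easily checked certificate.

The distinction matters for two reasons. First, a single hedge is a witness against every candidate market portfolio at once, which is useful when the market's weights cannot be observed. Second, it is advice that can be given without knowing an investor's holdings, since only the size of the trade depends on them. Both uses turn out to rest on mean-variance preferences.

Later work on Green's question has concerned variance. Tiemann [16] treats exact arbitrage pricing. Best and Grauer [1] give directly computable conditions and show that the positively weighted part of the frontier is empty or a single segment. Brennan and Lo [2] show that it is usually empty when a large covariance matrix is drawn at random. Outside mean-variance analysis, Dybvig and Ross [4] show that the set of efficient portfolios need not be convex. We know of no earlier bound on the number of hedges required for other criteria.

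Our proof passes through a characterization of mean-variance preferences, whose closest antecedent is Epstein's [5] derivation from postulates of decreasing risk aversion. Other characterizations use additivity over independent risks (Pomatto, Strack, and Tamuz [12]; Whitmeyer [17]) or recursivity (Stadje [15]). Ours assumes no additivity, homogeneity, or differentiability. The closest antecedent of Theorem 2 is due to Disser and Skutella [3], who prove it NP-hard to decide whether the solution of a parametric linear program ever uses a given variable. Theorem 2 covers each fixed nonquadratic concave utility, including smooth ones such as the logarithm, with constraints only on cost and mean.

Section I sets out the model, and Section II characterizes mean-variance risk. Sections III and IV prove the two theorems. Section V gives an example and a result of Green's that does extend. Section VI concludes, and three technical lemmas are proved in the Appendix.

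## I. Notation and Risk Minimization

Fix an open interval $I$, such as $\mathbb R$ or $(0,\infty)$. A random return is *admissible* if it takes values in a compact subinterval of $I$. A *risk criterion* $\rho$ is a real function of the distribution of an admissible return, with three properties.

* *Continuity.* If $X_k\to X$ in distribution, with all values in one compact subinterval of $I$, then $\rho(X_k)\to\rho(X)$.
* *Convexity.* If $\mathbb EX=\mathbb EY$ and $0\le t\le1$, then $\rho(tX+(1-t)Y)\le t\rho(X)+(1-t)\rho(Y)$.
* *Strict risk aversion.* If $X$ is not constant, then $\rho(X)>\rho(\mathbb EX)$.

One example is $\mathbb Ev(X)$ with $v$ strictly convex, which is expected utility with its sign reversed. Variance, mean absolute deviation, and semivariance are $\mathbb Ev(X-\mathbb EX)$ with $v(t)=t^2$, $|t|$, and $\min(t,0)^2$. Expected shortfall at level $\alpha\in(0,1)$ is minus the average of the quantiles of $X$ over $(0,\alpha)$. We call $\rho$ a *mean-variance* criterion if returns with equal means and equal variances have equal risk.

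Three facts will be used repeatedly.

*Fact 1.* If $X^*$ is admissible and $\mathbb E[X^*\mid X]=X$, then $\rho(X)\le\rho(X^*)$. To see this, average copies of $X^*$ that are independent conditional on $X$. The averages converge to $X$ in probability, and by convexity their risk is at most $\rho(X^*)$.

*Fact 2.* If $X$ is nonconstant with mean $\mu$, then $\rho(\mu+t(X-\mu))$ is strictly increasing in $t\ge0$ wherever it is defined. Indeed, it is convex with a strict minimum at zero.

*Fact 3.* If $X_k-Y_k\to0$ in probability, with all values in one compact subinterval of $I$, then $\rho(X_k)-\rho(Y_k)\to0$. This follows from continuity, since the distributions on a compact interval form a compact set.

A *market* is a vector $R$ of $n\ge3$ admissible returns. As in [6], its covariance matrix $V$ is nonsingular and its mean vector $E$ is not proportional to $q$, the vector of ones. A *portfolio* is a vector $x$ with $x'q=1$. It is *positively weighted* if every $x_i>0$. A *hedge* is a vector $y$ with $y'q=y'E=0$.

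A hedge $y$ *improves* $x$ if $(x+y)'R$ is admissible and has strictly lower risk than $x'R$. The *frontier* consists of the portfolios with admissible returns that no hedge improves.

Suppose the frontier has no positively weighted portfolio. The *hedge dimension* $h$ is then the least dimension of a linear space of hedges that contains, for each positively weighted portfolio, a hedge improving it. Investors may thus buy, sell, and combine $h$ given hedges as they please. Clearly $1\le h\le n-2$.

The result we use from Green [6, Theorem 2] is the following. The minimum-variance frontier has no positively weighted portfolio if and only if some hedge $y$ satisfies $Vy\ge0$ and $Vy\ne0$.

## II. Characterization of Mean-Variance Risk

Fix a nonconstant random variable $Z$ with mean zero and $|Z|\le1$. Consider adding the noise $\delta Z$ to a return on an event $A$ only. If $Z$ is independent of everything else, this adds a constant to the variance, so it cannot alter a mean-variance investor's view of a hedge. We show that it can reverse the view of any other investor.

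A *reversal of size $\delta$* consists of a return $X$, a bounded payoff $Y$ with mean zero, and an event $A$, jointly independent of $Z$, such that $(X,Y)$ has a nonsingular covariance matrix and

$$\rho(X-Y)<\rho(X),\qquad \rho(X+\delta1_AZ+Y)<\rho(X+\delta1_AZ),\tag{1}$$

all four returns being admissible. The investor wishes to sell $Y$ without the noise and to buy it with the noise. By convexity, $A$ has positive probability, and (1) persists when $Y$ is multiplied by any number in $(0,1]$.

The event $A$ is essential. Many preferences over bounded gambles, exponential utility among them, are unaffected by independent noise added in all states; see Mu, Pomatto, Strack, and Tamuz [11].

**LEMMA:** *If $\rho$ is a risk criterion that is not mean-variance, there is a compact interval $J\subset I$ such that, for every sufficiently small $\delta>0$, there is a reversal of size $\delta$ in which $X$ takes values in $J$.*

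*Proof:* Choose $X^0$ and $X^1$ with the same mean $\mu$, the same variance, and different risks. Choose compact intervals $J_0\subset J_1\subset J\subset I$, each in the interior of the next, with both returns taking values in $J_0$. Suppose there is no reversal of the stated kind along some sequence $\delta\to0$.

For small $\delta$ in this sequence, Lemma 1A shows that noise preserves indifference. That is, if two $J_1$-valued returns have the same mean and risk, they still have the same risk after $\delta Z$ is added to them on events of equal probability.

Define a *walk* to be a finite sequence of $J_1$-valued returns

$$S_0=\mu,\qquad S_k=S_{k-1}+\delta1_{A_k}Z_k,\tag{2}$$

where $Z_k$ is a copy of $Z$ independent of $A_1,\dots,A_k,Z_1,\dots,Z_{k-1}$. Its *length* is $\sum_kP(A_k)$. The steps are uncorrelated, so its terminal value $S$ satisfies

$$\operatorname{Var}S=\delta^2\operatorname{Var}Z\cdot\sum_kP(A_k).\tag{3}$$

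Any step can be split into two, dividing $P(A_k)$ in any proportion, without changing $S$. Toss an independent coin, and take the step first on heads and second on tails, using a fresh copy of $Z$ in the unused place.

Two walks of equal length can therefore be given the same sequence of probabilities $P(A_k)$. Induction on $k$, using Lemma 1A, shows that their terminal values have equal risk.

We now approximate $X^0$ and $X^1$ by walks, following Skorokhod [14]. Every distribution on $J_0$ with mean $\mu$ is a mixture of distributions with mean $\mu$ supported on at most two points $\ell\le\mu\le r$ of $J_0$. Draw $(\ell,r)$ from the mixture, and take steps until the walk is outside the open interval $(\ell,r)$. This happens almost surely. The stopped value lies within $\delta$ of $\ell$ or $r$, and by optional stopping its conditional mean is $\mu$. Its conditional distribution therefore converges to the chosen two-point distribution as $\delta\to0$.

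End the walk after a fixed number of steps, large enough that it has stopped with probability at least $1-\delta$. For small $\delta$ it stays in $J_1$. We obtain terminal values $S^0_\delta$ and $S^1_\delta$ that converge in distribution to $X^0$ and $X^1$.

Their variances have the same limit. Cut the longer walk to the length of the shorter, splitting a step if necessary. By (3), the discarded part has second moment $|\operatorname{Var}S^0_\delta-\operatorname{Var}S^1_\delta|$, which tends to zero, so the limits are unchanged. The two terminal values now have equal risk. Continuity gives $\rho(X^0)=\rho(X^1)$, a contradiction. Q.E.D.

## III. Frontiers That Require Every Hedge

To turn a reversal into a market, we offer $n-3$ symmetric sources of noise on the event $A$ and consider a ball of portfolios that differ only in their exposures to this noise. All of them are riskier than $X-Y$, so none is on the frontier. The investor at the center wishes to sell $Y$, while investors on the boundary wish to buy it. Lemma 2A shows that, given any proper subspace of hedges, some investor in the ball has no use for any of them.

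**THEOREM 1:** *Let $\rho$ be a risk criterion.*

(i) *If $\rho$ is mean-variance, then $h=1$ in every market whose frontier has no positively weighted portfolio.*

(ii) *Otherwise, for every $n\ge4$, there is an $n$-asset market with finitely many states and no arbitrage in which every frontier portfolio has a short position and $h=n-2$. These last two properties hold for all returns sufficiently close, uniformly across states, to those of this market.*

*Proof:* (i) By Fact 2, $\rho$ ranks returns of a given mean as variance does. Positively weighted portfolios have admissible returns, as do all nearby portfolios. Thus some multiple of a hedge $y$ improves a positively weighted $x$ exactly when $x'Vy\ne0$. In particular, no positively weighted portfolio is minimum-variance. Green's hedge has $x'Vy>0$ for every such $x$, so $h=1$.

(ii) Put $m=n-3$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^m$, and let $Z$ be its first coordinate. For $u\in\mathbb R^m$, the variable $u'\Theta$ is distributed as $|u|Z$.

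By the Lemma, choose a reversal $(X,Y,A)$, independent of $\Theta$, whose size satisfies $J+[-m\delta,m\delta]\subset I$. Write $\mu=\mathbb EX$. Let $D$ be independent of all these variables, equal to $1$ with probability $2/3$ and $-1$ otherwise. Define

$$R(b,u,d)=X+bY+1_Au'\Theta+dD,\qquad (b,u,d)\in\mathbb R^{n-1}.\tag{4}$$

Its mean is $\mu+d/3$. Scale $Y$ down so that $R(b,u,0)$ is admissible on the cylinder $|b|\le1$, $|u|\le\delta$.

*The assets.* In the subspace $b=d=0$, let $\Delta_0$ be a regular simplex circumscribed about the ball $|u|\le\delta$. Its vertices have norm $m\delta$, so its points give admissible returns. By Fact 1, each has risk at least $\rho(X)$.

Adjoin the vertices $(\varepsilon,0,0)$ and $(0,0,\varepsilon)$, and dilate the result by $1+\varepsilon$ about its centroid. This gives a simplex $\Delta$ with $n$ vertices that contains $\Delta_0$ in its interior and lies within $O(\varepsilon)$ of it. For small $\varepsilon$, Fact 3 gives

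$$\rho(R(b,u,d))-\rho(R(-1,0,d))\ge\tfrac12[\rho(X)-\rho(X-Y)]>0\quad\text{on }\Delta,\tag{5}$$

and all the returns involved lie in one compact subinterval of $I$.

The assets are the returns (4) at the vertices of $\Delta$. Each point of $\mathbb R^{n-1}$ is then a portfolio, whose weights are its barycentric coordinates. The assets' means are not all equal. Their covariance matrix is nonsingular because that of $(X,Y,1_A\Theta,D)$ is. The two portfolios in (5) have the same mean, so no portfolio with nonnegative weights is on the frontier.

*The hedge dimension.* The hedges correspond to changes in $(b,u)$. The function $F(b,u)=\rho(R(b,u,0))$ is convex on the open convex set where the return is admissible. By Fact 1 and (1),

$$F(-1,0)<F(0,u)\ \text{ for }|u|\le\delta,\qquad F(1,u)<F(0,u)\ \text{ for }|u|=\delta.\tag{6}$$

Lemma 2A shows that, for every hyperplane $L$ of hedges, some point $(0,u)$ with $|u|\le\delta$ minimizes $F$ on $(0,u)+L$. The corresponding portfolio is interior to $\Delta$. It is therefore positively weighted, and no hedge in $L$ improves it. Every proper subspace lies in a hyperplane, so $h=n-2$.

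*Perturbations.* Change the asset returns by uniformly small amounts, keeping the same coordinates for portfolios. The mean is now an affine function close to $\mu+d/3$. Each $(b,u,d)\in\Delta$ has the same mean as some $(-1,0,d^*)$, with $d^*-d$ uniformly small. By (5) and Fact 3, the latter portfolio is still less risky.

The portfolios with mean $\mu$ now have the form $(b,u,d(b,u))$, where $d(b,u)$ is affine and uniformly small on the cylinder. Define $F$ using these portfolios. The inequalities (6) hold with a margin on compact sets, so Fact 3 preserves them. The portfolios with $b=0$ and $|u|\le\delta$ remain interior to $\Delta$. Hence $h=n-2$ as before.

*Finitely many states.* Reweight the two values of $D$ to be equally likely. Under this equivalent probability every asset has mean $\mu$, so no costless position has a nonnegative, nonzero payoff. Now replace the returns by their conditional expectations given a finite partition that determines $D$. The reweighted means are unchanged, and for a fine enough partition the perturbation is uniformly small. Q.E.D.

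The unimproved portfolios in this proof all have the same mean. The bound thus persists if the space of hedges may depend on the target mean, as the dual solutions in Green's Theorem 1 do. When $I=(0,\infty)$, all the assets have limited liability.

## IV. The Difficulty of Deciding Whether Weights Can Be Positive

With variance, or equivalently with strictly concave quadratic utility, the existence of a positively weighted frontier portfolio is a question about linear inequalities. With any nonquadratic concave utility, the same question can encode an arbitrary Boolean formula.

The mechanism is precautionary demand, as in Leland [8]. An investor with exposure $s$ to noise on an event transfers wealth into or out of that event, in an amount roughly proportional to $s^2$. We make this transfer carry exposure to new noise on a much rarer event, and so on. Successive frontier coordinates then approximately iterate a quadratic map. As the target mean varies, their signs run through every possible pattern.

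The rapidly decreasing scales follow Klee and Minty [7]. The nested-interval argument below is standard in one-dimensional dynamics; see Li and Yorke [9]. Strict risk aversion is not needed in this section.

**THEOREM 2:** *Fix a convex function $v$ on $I$ that is not a polynomial of degree at most two. Let $\rho(X)$ be one of*

(a) $\mathbb Ev(X)$;

(b) $\mathbb Ev(X-\mathbb EX)$, *with* $I=\mathbb R$;

(c) *expected shortfall at a fixed level $\alpha\in(0,1)$, with $I=\mathbb R$.*

*Given a finite-state market with rational returns and probabilities written in binary, it is NP-hard to decide whether the frontier contains a positively weighted portfolio. Moreover, for each odd $n\ge5$ there is an $n$-asset market in which the positively weighted frontier portfolios form at least $2^{(n-3)/2}$ connected components.*

*Proof:* In case (c), take $v(t)=\max(-t,0)$. Let $(N,M)$ equal $(1,1)$, $(-1,1)$, and $(0,-1)$ with probabilities $1/4$, $1/4$, and $1/2$. These variables are uncorrelated and have mean zero.

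Lemma 3A provides constants $\lambda>0$ and $\kappa\ne0$ and, for small $\eta$, a finitely valued $C$ independent of $(N,M)$, such that

$$\Gamma(s,t)=C+\eta sN+\eta^2\kappa tM\tag{7}$$

satisfies, for $|s|\le7$ and $|t|\le27$,

$$G(s,t)\equiv\frac{\mathbb Ev(\Gamma(s,t))}{\lambda\eta^4}=\varphi(s)+(t-s^2)^2+e(s,t),\qquad |e(s,t)|\le\tfrac1{100}.\tag{8}$$

The function $G$ is convex, and it is $O(\eta^{-4})$ on this rectangle.

*The market.* Take an instance of 3-SAT with $k$ variables and three literals in each clause. Let $\ell_1,\dots,\ell_r$ be the following affine functions of $s\in\mathbb R^{k+1}$: the functions $6-s_j$ for $j\le k+1$ and, for each clause, $9$ plus the sum of its literals. Here variable $j$ is read as $s_j$ and its negation as $-s_j$.

Put $n=k+r+2$. Identify $(s,z)\in\mathbb R^{k+1}\times\mathbb R^r$ with the portfolio whose first $n-1$ weights are

$$\frac{6+s_j}{31n}\quad(j\le k+1),\qquad\frac{\ell_i(s)+z_i}{31n}\quad(i\le r).\tag{9}$$

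This is an affine bijection onto all portfolios. The last weight is positive whenever all $|s_j|\le7$ and all $|z_i|\le1$. Each individual asset has coordinates of size $O(n)$. Take $\eta=1/(Kn)$, where $K$ is a large integer depending only on $v$.

Define a lottery $\Lambda(s,z)$ by an independent draw among $k+r$ branches. For $j\le k$, it pays $\Gamma(s_j,s_{j+1}+20)$ with probability proportional to $\eta^{5j}$. For $i\le r$, it pays $\Gamma(0,z_i)$ with probability proportional to $1$. The return on portfolio $(s,z)$ is defined in the three cases as follows.

(a) It is $\Lambda$ or $\mathbb EC+\eta s_1$, with equal probabilities.

(b) It is $\eta s_1+\Lambda$ or $\eta s_1-\mathbb EC$, with equal probabilities.

(c) It is $\eta s_1+\Lambda$ with a fixed rational probability $p$, where $0<p<\min(\alpha,1-\alpha)$, and $\eta s_1$ otherwise. Its $\alpha$-quantile is $\eta s_1$, so its expected shortfall is $-\eta s_1+(p/\alpha)\mathbb Ev(\Lambda)$.

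These returns are affine in $(s,z)$, so they are generated by $n$ assets, whose data are computable in polynomial time. For large $K$, the assets are admissible, as are the portfolios with all $|s_j|\le7$ and $|z_i|\le1$. A position with a constant payoff must have zero coefficients on $C$, $N$, and $M$ in every branch. This forces first its cost and then all its coordinates to vanish, so $V$ is nonsingular.

Since $\mathbb E\Lambda=\mathbb EC$, the mean is a nonconstant affine function of $s_1$ alone. Given $s_1$, minimizing risk amounts in each case to minimizing

$$\Phi(s)+\sum_{i=1}^rG(0,z_i),\qquad\Phi(s)=\sum_{j=1}^k\eta^{5j}G(s_j,s_{j+1}+20).\tag{10}$$

*The minimizers.* By (8), $G(0,\pm\frac14)>G(0,0)$. Hence $G(0,\cdot)$ attains its minimum, and every minimizer has $|z_i|<1/4$.

Let $T(t)$ be the point of $[-7,7]$ nearest to $t^2-20$. Fix $s_1\in[-7,7]$, and suppose the other coordinates of $s$ minimize $\Phi(s)+\zeta|s|^2$ over $[-7,7]^k$, where $0\le\zeta\le\eta^{5k}/4900$. Then

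$$|s_{j+1}-T(s_j)|\le\tfrac15,\qquad j=1,\dots,k.\tag{11}$$

To see this, replace $s_{j+1}$ by $T(s_j)$ and measure changes in units of $\eta^{5j}$. By (8), term $j$ falls by at least $(s_{j+1}-T(s_j))^2-2/100$. Term $j+1$, if present, changes by $O(\eta)$, which is at most $1/100$ for large $K$. The penalty changes by at most $1/100$. Minimality gives (11).

*A positively weighted frontier portfolio satisfies the formula.* Such a portfolio has all $|z_i|<1/4$, so (9) gives $-6<s_j<6.25$. It therefore satisfies (11), with $\zeta=0$. For $j\le k$ we obtain $T(s_j)>-6.2$, whence $s_j^2>13.8$ and $|s_j|>3.5$.

Declare variable $j$ true if $s_j>0$. A false clause would have $\ell_i(s)+z_i<9-10.5+0.25<0$, contrary to (9). Thus every clause is true.

*Every satisfying assignment arises in this way.* Given such an assignment, let $Q_j=[3.5,5.5]$ if variable $j$ is true and $Q_j=[-5.5,-3.5]$ otherwise. At the two endpoints of $Q_j$, the map $T$ takes the values $-7$ and $7$.

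For small $\zeta>0$, the minimizer in (11) is unique and continuous in $s_1$. Suppose that $s_j$ ranges exactly over $Q_j$ as $s_1$ ranges over some closed interval. By (11), the range of $s_{j+1}$ on that interval includes $[-6.8,6.8]$. If $j<k$, a closed subinterval is therefore mapped onto $Q_{j+1}$.

Starting from $Q_1$ and continuing, we find a minimizer with $s_j\in Q_j$ for all $j\le k$ and with $s_{k+1}=0$. Let $\zeta\to0$ and pass to a convergent subsequence. The limit has the same properties and minimizes $\Phi$ over the box, given $s_1$. It is interior to the box, so by convexity it is an unrestricted minimizer, given $s_1$.

Together with minimizing values of the $z_i$, this point is on the frontier. A true clause has $\ell_i(s)+z_i>9+3.5-11-0.25>0$. The other weights are positive because $|s_j|\le5.5$ and $|z_i|<1/4$. This proves NP-hardness.

Finally, take a formula with no clauses, so that $n=2k+3$. All $2^k$ sign patterns of $(s_1,\dots,s_k)$ occur among the positively weighted frontier portfolios. None of these coordinates vanishes on that set, so different patterns lie in different components. Q.E.D.

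The last conclusion shows that Best and Grauer's single segment is also lost for each of these criteria.

## V. Special Cases

### A. Semivariance

The portfolios in Theorem 1 need not be close to efficient. Let $\rho$ be semivariance, with $I=\mathbb R$ and $\delta=1$. Take $Z$ as in the proof of that theorem, and put $c=\mathbb E\max(-Z,0)>0$. Let $P(A)=1/2$, and let $B$ equal $1$ on $A$ and $-1$ elsewhere. For $t>0$,

$$\frac{d}{dt}\rho(tB+1_AZ)=t+\mathbb E\min(t+Z,0)\le2t-c.\tag{12}$$

Set $Y=cB/4$ and $X=1+Y+\xi U$, where $U$ is an independent fair sign. By (12), this is a reversal for small $\xi>0$. Moreover, $\rho(X)\ge c^2/32$, whereas $\rho(X-Y)=\xi^2/2$.

Carry out the construction in Theorem 1 with $\xi$, and then $\varepsilon$, sufficiently small. Every long-only portfolio can then shed more than 99 percent of its semivariance at no cost in mean, and any fraction below one can be arranged. Yet any $n-3$ hedges, however combined, leave some positively weighted portfolio with no improvement at all.

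### B. Single-Factor Returns

Green [6, Section IV.B] uses his hedge to show that exact single-factor pricing guarantees a positively weighted frontier portfolio. This conclusion survives the loss of the hedge, provided that uncorrelated residuals are strengthened to residuals with zero conditional mean. The sign argument in the proof is the one behind Samuelson's [13] diversification theorem.

**PROPOSITION:** *Suppose a market has returns $R_i=\lambda_0+\beta_if+\epsilon_i$, where $f$ is bounded and each $\epsilon_i$ is nondegenerate with mean zero conditional on $f$ and the other residuals. If $\rho(X)=\mathbb Ev(X)$ with $v$ differentiable and strictly convex, then the frontier contains a positively weighted portfolio.*

*Proof:* On the simplex of nonnegative portfolios, define

$$g_i(x)=\mathbb E[v'(x'R)\epsilon_i]=\mathbb E\big[\{v'(x'R)-v'(x'R-x_i\epsilon_i)\}\epsilon_i\big].\tag{13}$$

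The return $x'R-x_i\epsilon_i$ is admissible because it is a conditional expectation of $x'R$. Since $v'$ is strictly increasing, $g_i(x)>0$ when $x_i>0$, and $g_i(x)=0$ when $x_i=0$.

The continuous map $x\mapsto g(x)/q'g(x)$ thus sends each face of the simplex into itself. On the boundary it is homotopic to the identity, so it has degree one and is onto. Hence $g(x)$ is proportional to $q$ at some positively weighted $x$.

The means are not all equal, so $\mathbb Ef\ne0$ and every hedge has $y'\beta=0$. The derivative of risk at $x$ along a hedge is therefore $y'g(x)=0$. By convexity, $x$ is on the frontier. Q.E.D.

## VI. Concluding Remarks

Within the class of criteria studied here, Green's single-hedge theorem is already as general as it can be. It cannot be rescued by allowing two hedges, or half as many hedges as assets. The worst-case number is one for mean-variance criteria and $n-2$ for all others.

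These are worst-case statements. The covariance matrices constructed for Theorem 1 may be close to singular, and the permitted perturbations may be small. Theorem 2 uses exponentially small probabilities and covers the three listed families, rather than every risk criterion. Neither theorem says how many hedges are needed for empirically reasonable returns. They do show that a guarantee of fewer hedges outside mean-variance analysis must come from restrictions on those returns.

## Appendix

The first lemma recovers indifference from local comparisons, an idea familiar from Mas-Colell [10].

**LEMMA 1A:** *Let $J_1$ be a compact interval in the interior of a compact interval $J$, with $J+[-\delta,\delta]\subset I$. Suppose no reversal of size $\delta$ has a $J$-valued $X$. Let $X^0$ and $X^1$ be $J_1$-valued returns with the same mean and risk. If $P(A^0)=P(A^1)$ and $Z$ is independent of each pair $(X^i,A^i)$, then*

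$$\rho(X^0+\delta1_{A^0}Z)=\rho(X^1+\delta1_{A^1}Z).\tag{A1}$$

*Proof:* Only distributions matter, so we may couple the pairs to have $A^0=A^1=A$. We take $Z$ independent of both pairs and of all the variables introduced below. Let $\mu$ and $c$ be the common mean and risk. If $c=\rho(\mu)$, both returns are constant and (A1) is immediate. Assume $c>\rho(\mu)$.

We first join $X^0$ to $X^1$ by a polygonal path of $J$-valued returns with mean $\mu$ and risk at least $c$. Let $B^i$ take only the two endpoint values of $J$, with $\mathbb E[B^i\mid X^i]=X^i$. By Fact 1, risk is at least $c$ on the segment from $X^i$ to $B^i$.

The variables $B^0$ and $B^1$ have the same distribution, with risk $c^*$, say. For small $t>0$, this distribution is also a mean-preserving spread of the $J$-valued return $\mu+(1+t)(X^0-\mu)$. Facts 1 and 2 give $c^*>c$.

Take an independent partition into $k$ equally likely events, and replace $B^0$ by $B^1$ on one event at a time, interpolating linearly. Every vertex of this path has the distribution of $B^0$. Every other point differs from a vertex with probability at most $1/k$. By Fact 3, risk exceeds $c$ throughout when $k$ is large. This completes the path, which we write as $\mu+W_t$, $0\le t\le1$.

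The $W_t$ span a finite-dimensional space of bounded, zero-mean variables. On that space, put

$$f(W)=\rho(\mu+W),\qquad g(W)=\rho(\mu+W+\delta1_AZ).$$

Each function is convex and locally Lipschitz on its open domain. Let $p$ be the Minkowski functional of $\{W:f(W)\le c\}$. This set is a convex neighborhood of zero, so $p$ is Lipschitz. By Fact 2, $p(W_t)\ge1$, and the path $\gamma_t=W_t/p(W_t)$ satisfies $f(\gamma_t)=c$. This path is Lipschitz, it has the same endpoints as $W_t$, and $\mu+\gamma_t$ is $J$-valued.

If (A1) fails, the Lipschitz function $g(\gamma_t)$ is not constant. At some $t$, therefore, $\gamma$ has a derivative $\dot\gamma_t$ and $g(\gamma_t)$ has a nonzero derivative. Write $f'(W;Y)$ for a one-sided directional derivative. For one choice of sign, $Y_0=\pm\dot\gamma_t$ satisfies

$$f'(\gamma_t;Y_0)=f'(\gamma_t;-Y_0)=0,\qquad g'(\gamma_t;Y_0)<0.\tag{A2}$$

Convexity also gives $f'(\gamma_t;-\gamma_t)\le\rho(\mu)-c<0$. Hence $Y_0$ and $\gamma_t$ are linearly independent.

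Put $Y=Y_0+\varepsilon\gamma_t$. Directional derivatives of convex functions are sublinear, so for small $\varepsilon>0$ we have $f'(\gamma_t;-Y)<0$ and $g'(\gamma_t;Y)<0$. Then $X=\mu+\gamma_t$, a small positive multiple of $Y$, and $A$ form a reversal, contrary to assumption. Q.E.D.

**LEMMA 2A:** *Let $F$ be convex on an open convex subset of $\mathbb R^{1+m}$ containing the cylinder $|b|\le1$, $|u|\le\delta$, and suppose (6) holds. For every hyperplane $L$ through the origin, some $(0,u)$ with $|u|\le\delta$ minimizes $F$ on $(0,u)+L$.*

*Proof:* Write $L=\{(b,u):a_0b+a'u=0\}$, and suppose first that $a_0>0$. For $t\ge0$, put $F_t=F-t(a_0b+a'u)$. Let $m_-(t)$ and $m_+(t)$ be its minima on the halves $b\le0$ and $b\ge0$ of the cylinder. Both are continuous in $t$.

We have $m_-(0)\le F(-1,0)<m_+(0)$. Otherwise, the segment from $(-1,0)$ to a minimizer in the upper half would cross $b=0$ at a point violating the first inequality in (6). For large $t$, the function $F_t$ is strictly decreasing in $b$ on the cylinder, so $m_+(t)<m_-(t)$.

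At some $t$ the two minima are equal. The segment joining the two minimizers then contains a point $(0,u)$ that minimizes $F_t$ on the cylinder. If $|u|=\delta$, the second inequality in (6) would give $F_t(1,u)<F_t(0,u)$. The point is therefore interior, and so it is a global minimizer of $F_t$. Since $F_t-F$ is constant on translates of $L$, it minimizes $F$ on $(0,u)+L$.

If $a_0=0$, approximate $L$ by hyperplanes with $a_0>0$ and take a convergent subsequence of the resulting points. Every vector in $L$ is a limit of vectors in those hyperplanes, so continuity of $F$ gives the conclusion. Q.E.D.

**LEMMA 3A:** *Let $v$ be convex on $I$ and not a polynomial of degree at most two. There are $\lambda>0$, a rational $\kappa\ne0$, and a compact interval in $I$ with the following property. Whenever $1/\eta$ is a sufficiently large integer, some nonconstant, finitely valued $C$ in that interval satisfies (8), for a function $\varphi$ that may depend on $\eta$. The values and probabilities of $C$ are rational and computable in time polynomial in $1/\eta$.*

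*Proof:* For $a<b$ in $I$, let $C_0$ have density proportional to $(c-a)^4(b-c)^4$ on $[a,b]$. Then $w(t)=\mathbb Ev(C_0+t)$ is convex and three times continuously differentiable near zero.

There are rational $a$ and $b$ for which $w'''(0)\ne0$. If not, continuity would give $w'''(0)=0$ for all $a<b$ in $I$. Translating $[a,b]$ would show that each of these smoothings of $v$ is a polynomial of degree at most two. Shrinking $b-a$ would give the same conclusion for $v$.

Fix such a pair. Since $w''\ge0$ and $w'''(0)\ne0$, we have $w''(0)>0$. Also,

$$\mathbb E[Mw'(\eta sN)]=\tfrac14[w'(\eta s)+w'(-\eta s)]-\tfrac12w'(0)=\tfrac14w'''(0)\eta^2s^2+o(\eta^2).$$

Put $\kappa_0=-w'''(0)/(4w''(0))$ and, for $\kappa\ne0$, put $\lambda=\kappa^2w''(0)/2$. Since $M^2=1$, Taylor's theorem gives

$$\mathbb Ew(\eta sN+\eta^2\kappa tM)=\mathbb Ew(\eta sN)+\lambda\eta^4\left[t^2-2\frac{\kappa_0}{\kappa}s^2t\right]+o(\eta^4),\tag{A3}$$

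uniformly for $|s|\le7$ and $|t|\le27$. Choose a rational $\kappa$ so close to $\kappa_0$ that the bracket differs from $t^2-2s^2t$ by at most $1/200$ on this rectangle.

Obtain $C$ by rounding $C_0$ down to the grid that divides $[a,b]$ into $\eta^{-5}$ equal parts. Its probabilities are integrals of a fixed rational polynomial between rational endpoints. Since $v$ is locally Lipschitz, rounding changes the expectation in (A3) by $O(\eta^5)$. Thus (8) holds for small $\eta$, with $\varphi(s)=\mathbb Ew(\eta sN)/(\lambda\eta^4)-s^4$. The construction uses only the fixed rationals $a$, $b$, and $\kappa$, and never has to evaluate $v$. Q.E.D.
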